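# Sharp limits for inductive $p$-means in the Hilbert and Thompson geometries of the semidefinite cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inductive Thompson mean of Mostajeran, Da Costa, Van Goffrier, and Sepulchre averages symmetric positive definite (SPD) matrices using only extreme generalized eigenvalues. Weighting its steps by the $(p-2)$th power of a distance gives a natural candidate for a $p$-mean. We determine when this recursion is well posed, meaning that in every dimension and for all data it converges to a limit independent of the initialization. With Thompson distances and $1\le p<\infty$, this holds only for $p=2$. For every other exponent, suitable data make the recursion imitate any prescribed continuous vector field on a trapping region, and it can fail to converge for $6\times6$ matrices. With Hilbert distances, $p>1$, and a separate update of the scale, it is well posed exactly when $p\le3$. More generally, a continuous speed $s(d)$ that vanishes exactly at distance $d=0$ is admissible if and only if $s$ is strictly increasing and $s(d)/\sinh^2(d/2)$ is nonincreasing. Finally, we show that the inductive midrange, which corresponds to $p=\infty$, can depend on its initialization and can fail to converge.

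## 1. Introduction

Statistics on SPD-valued data needs more than one notion of center. Medians and $p$-means with $p<2$ reduce the influence of outliers, while large exponents and midranges emphasize the extent of the data. In the affine-invariant Riemannian geometry, the $p$-mean is unique for every $p>1$ [1]. It can be computed by stepping along geodesics toward randomly drawn data points, with step lengths proportional to the $(p-1)$th power of the distance [2]. Stepping toward the farthest point computes the minimax center [4].

Riemannian geodesics are expensive for large matrices. Mostajeran, Da Costa, Van Goffrier, and Sepulchre [7] replaced them by a Thompson geodesic due to Nussbaum [9], which requires two extreme eigenvalues. They proved that the cyclic recursion with $p=2$ converges to a limit independent of the initialization. This mean is affine-equivariant and jointly homogeneous, and it preserves linear structure such as sparsity [7, 8]. For the farthest-point recursion, Van Goffrier, Mostajeran, and Sepulchre [13] reported convergence and independence of the initialization on numerical evidence.

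These results suggest that the whole scale of $p$-means might be available from extreme eigenvalues. We determine how much of it the inductive construction provides. The question differs from the Finsler $p$-mean problem of [3], because a Thompson geodesic need not point along a gradient of the distance. Our centers are defined by a recursion and an equation, and we do not claim that they minimize a sum of powers of distances.

### 1.1. Weighted inductive sequences

Let $\mathbb S^n_{++}$ be the cone of $n\times n$ SPD matrices. For $X,Y\in\mathbb S^n_{++}$, let $\alpha\le\beta$ be the extreme eigenvalues of $YX^{-1}$, and set

$$d_H=\log\frac\beta\alpha,\qquad d_T=\max\{\log\beta,-\log\alpha\},\qquad \ell=\tfrac12\log(\alpha\beta),\qquad U=\frac{Y-\frac12(\alpha+\beta)X}{\beta-\alpha},$$

with $U=0$ if $\alpha=\beta$. The first two quantities are the Hilbert and Thompson distances. The geodesic used in [7] can be written

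$$X*_tY=e^{t\ell}\big[\cosh(td_H/2)\,X+2\sinh(td_H/2)\,U\big].\tag{1.1}$$

Fix data $Y_1,\dots,Y_k$, with repetitions allowed, and an initialization $X_1$. At step $i$, take $j\equiv i\pmod k$ and evaluate the quantities above at $(X_i,Y_j)$. A *speed* is a continuous function $s:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$.

**Algorithm 1 (Hilbert weights, speed $s$).**
$$t=\min\Big\{\frac12,\ \frac{s(d_H)}{(i+1)d_H}\Big\},\qquad X_{i+1}=e^{(\frac1{i+1}-t)\ell}\,X_i*_tY_j .$$

**Algorithm 2 (Thompson weights, exponent $1\le p<\infty$).**
$$t=\min\Big\{\frac12,\ \frac{d_T^{\,p-2}}{i+1}\Big\},\qquad X_{i+1}=X_i*_tY_j .$$

When the relevant distance is zero, the update does not depend on $t$. The scalar factor in Algorithm 1 does not affect the rays of the iterates. It advances the scale, which $d_H$ cannot see, at the unweighted rate. For $s(d)=d$ and $p=2$, both algorithms are exactly the algorithm of [7].

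Each algorithm has a *mean equation*

$$F(X):=\frac1k\sum_{j=1}^kV(X,Y_j)=0,\tag{1.2}$$

where $V=s(d_H)U+\ell X$ for Algorithm 1, and $V=d_T^{\,p-2}(d_HU+\ell X)$ for Algorithm 2, with $V(Y,Y)=0$. We call an algorithm *well posed* if, for every $n$ and every data set, all initializations give sequences that converge to the same matrix.

### 1.2. Paper organization and contributions

Section 2 relates the algorithms to the vector field $F$, following the differential equation method of stochastic approximation [5].

Section 3 characterizes the speeds for which Algorithm 1 is well posed (Theorem 3.4). For $s(d)=d^{p-1}$ with $p>1$, the condition is $p\le3$. Every admissible speed gives an affine-equivariant, jointly homogeneous, structure-preserving mean. The proof in [7] uses a contraction inequality of Nussbaum and Walsh [10], which covers the linear speed. We replace it by a comparison valid for all admissible speeds.

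Section 4 shows that Algorithm 2 is well posed only for $p=2$. For every other exponent it can imitate arbitrary $m$-dimensional dynamics on a trapping region, using matrices of size $2m+2$ (Theorem 4.3).

Section 5 gives counterexamples to the first two numerical claims of [13] about the inductive midrange.

## 2. Mathematical preliminaries

We have $X*_tY=X^{1/2}\phi_t(X^{-1/2}YX^{-1/2})X^{1/2}$, where $\phi_t$ is affine and takes the values $\alpha^t,\beta^t$ at $\alpha,\beta$. Hence $X*_tY$ is SPD for all $t\ge0$, and $X*_t(X*_\lambda Y)=X*_{t\lambda}Y$ for $t,\lambda\ge0$. For $0\le t<1$, we also have $X*_tY=Y*_{1-t}X$, and this matrix is a positive multiple of $X$ plus a nonnegative multiple of $Y$. Note that $-X/2\preceq U\preceq X/2$.

Write $S_i$ for the map $X_i\mapsto X_{i+1}$ and $T_r=S_{(r+1)k}\circ\dots\circ S_{rk+1}$ for one sweep through the data. For Algorithm 1 and $c>0$,

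$$S_i(cX)=c^{i/(i+1)}S_i(X),\qquad F(cX)=c\,\big(F(X)-(\log c)X\big).\tag{2.1}$$

**Lemma 2.1 (Steps).** *For either algorithm, each $S_i$ maps $\mathbb S^n_{++}$ continuously onto itself. Moreover,*

$$S_i(X)=X+\frac{V(X,Y_j)+o(1)}{i+1},\qquad T_r(X)=X+\frac{F(X)+o(1)}r\tag{2.2}$$

*uniformly on compact sets. For Algorithm 2, these sets are required to avoid the data.*

*Proof.* For Algorithm 1, put $h=\min\{d_H/2,\ s(d_H)/(i+1)\}$. Then
$$S_i(X)=e^{\ell/(i+1)}[\cosh(h/2)X+2\sinh(h/2)U].$$
The matrix $U$ is locally bounded, and it is continuous where $d_H\neq0$. Since $h$ and $s$ vanish at $d_H=0$, both $S_i$ and $V$ are continuous. Also $(i+1)h\to s(d_H)$ uniformly on compact sets, because the two differ only when $d_H=O(1/i)$. This gives the first expansion.

For Algorithm 2, continuity at $Y_j$ follows from $d_T(S_i(X),Y_j)\le d_T(X,Y_j)$. Continuity elsewhere and the first expansion follow from (1.1). In both cases, composing $k$ steps gives the second expansion.

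For surjectivity, let $Z$ be at nonzero distance from $Y_j$, and put $X_\lambda=Y_j*_\lambda Z$ for $1\le\lambda\le2$. Then $X_\lambda*_tY_j=Y_j*_{\lambda(1-t)}Z$. The value $t(\lambda)\in[0,\frac12]$ used by the algorithm at $X_\lambda$ is continuous, so $\lambda(1-t(\lambda))=1$ for some $\lambda$. Thus $S_i(X_\lambda)$ equals $Z$ for Algorithm 2 and is a positive multiple of $Z$ for Algorithm 1. At distance zero, the same is true of $S_i(Z)$. The multiple is removed by (2.1). ∎

Our examples for these algorithms have diagonal data. We identify $x\in\mathbb R^n$ with $\operatorname{diag}(e^{x_1},\dots,e^{x_n})$, write $\bar x$ for the average of its entries, and let $f(x)$ be the diagonal of $X^{-1}F(X)$. For a data point $y$, put $z=y-x$, so that $\log\alpha=\min z$ and $\log\beta=\max z$. For Algorithm 1, $f_a-f_b$ is the average over the data of

$$s(d_H)\,\frac{e^{z_a}-e^{z_b}}{\beta-\alpha}.\tag{2.3}$$

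For Algorithm 2, $f$ is the average of $d_T^{\,p-2}L$, where

$$L_a=\log\alpha+d_H\,\frac{e^{z_a}-\alpha}{\beta-\alpha}.\tag{2.4}$$

A *trap* for a vector field $G$ is a nonempty compact set $P$ defined by finitely many $C^1$ inequalities $g_\nu\le0$, such that $G$ is continuous on $P$ and $\nabla g_\nu\cdot G<0$ at every point of $P$ where $g_\nu=0$. Traps persist under positive rescaling of $G$ and under uniformly small continuous perturbations. For any SPD matrix $X$, write $x(X)=(\log X_{aa})_a$.

**Lemma 2.2 (Trapping).** *Let the data be diagonal and let $P$ be a trap for $f$, avoiding the data in the case of Algorithm 2. For every $\varepsilon>0$, there is a nonempty open set of initializations in $\mathbb S^n_{++}$ for which $x_r=x(X_{rk+1})$ satisfies*

$$x_r\in P,\qquad \|r(x_{r+1}-x_r)-f(x_r)\|_\infty\le\varepsilon$$

*for all large $r$. If $P$ is convex, it contains a zero of $f$.*

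*Proof.* By compactness, there is $c>0$ with $\nabla g_\nu\cdot f\le-c$ on $P\cap\{g_\nu\ge-c\}$ for every $\nu$. After decreasing $\varepsilon$, there is therefore $h_0>0$ such that

$$x+hw\in P\quad\text{whenever}\quad x\in P,\ \ 0\le h\le h_0,\ \ \|w-f(x)\|_\infty\le\varepsilon.\tag{2.5}$$

In particular, $P$ has nonempty interior. If $P$ is convex, Brouwer's theorem applied to $x\mapsto x+h_0f(x)$ gives a zero.

Let $\chi(X)=\max_{a\ne b}|X_{ab}|/\sqrt{X_{aa}X_{bb}}$. A step rescales $X$ and adds a nonnegative diagonal matrix, so it does not increase $\chi$. For small $\chi_0>0$, the set
$$\hat P=\{X:x(X)\in P,\ \chi(X)\le\chi_0\}$$
is compact in $\mathbb S^n_{++}$ and has nonempty interior. If $\chi_0$ is small enough, the vector $(F(X)_{aa}/X_{aa})_a$ is within $\varepsilon/2$ of $f(x(X))$ on $\hat P$.

By (2.2) and (2.5), there is $r_0$ such that, for $r\ge r_0$, the map $T_r$ preserves $\hat P$ and satisfies the stated estimate there. By Lemma 2.1, the preimage of the interior of $\hat P$ under $T_{r_0-1}\circ\dots\circ T_0$ is nonempty and open. ∎

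Two disjoint convex traps therefore rule out both well-posedness and uniqueness in (1.2).

## 3. Inductive means with Hilbert weights

This section concerns Algorithm 1. We call a speed *admissible* if

$$s\ \text{is strictly increasing},\qquad \frac{s(d)}{\sinh^2(d/2)}\ \text{is nonincreasing on }(0,\infty).$$

The second condition enters through the identity

$$\sinh\frac{d+\eta}2\,\sinh\frac{d-\eta}2=\sinh^2\frac d2-\sinh^2\frac\eta2.\tag{3.1}$$

### 3.1. Hilbert contractivity

**Lemma 3.1 (Comparison).** *Let $s$ be admissible and let $X,X'$ lie on different rays. Let $u$ maximize and $v$ minimize $w^TX'w/w^TXw$ over $w\neq0$, and put*

$$\Delta_Z(A)=\frac{u^TAu}{u^TZu}-\frac{v^TAv}{v^TZv}.$$

*Then $\Delta_{X'}(V(X',Y))<\Delta_X(V(X,Y))$ for every $Y\in\mathbb S^n_{++}$.*

*Proof.* Call the two sides $\Delta'$ and $\Delta$. Rescaling $X'$ does not change them, so we may assume $X\preceq X'\preceq e^\delta X$, where $\delta=d_H(X,X')>0$. Let $\alpha,\beta,d$ and $\alpha',\beta',d'$ be the extreme eigenvalues and Hilbert distances for $(X,Y)$ and $(X',Y)$. Then

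$$e^{-\delta}\alpha\le\alpha'\le\alpha,\qquad e^{-\delta}\beta\le\beta'\le\beta.\tag{3.2}$$

If $d=0$, then $\Delta=0$ and $\Delta'=-s(\delta)$. If $d'=0$, then $\Delta'=0$ and $\Delta=s(\delta)$. Otherwise, put $a=u^TYu/u^TXu$ and $b=v^TYv/v^TXv$. Both lie in $[\alpha,\beta]$, and

$$\Delta=s(d)\frac{a-b}{\beta-\alpha},\qquad \Delta'=s(d')\frac{e^{-\delta}a-b}{\beta'-\alpha'}.$$

If $b\le a\le e^\delta b$, then $\Delta'\le0\le\Delta$, and they are not both zero. In the remaining cases, $\Delta$ and $\Delta'$ have the same strict sign. Exchanging $(X,u)$ with $(X',v)$ replaces $(\Delta,\Delta')$ by $(-\Delta',-\Delta)$, so it suffices to treat $a>e^\delta b$. In that case $d>\delta$.

Write $\Delta'/\Delta=\rho\,s(d')/s(d)$. The function $r\mapsto(e^{-\delta}r-1)/(r-1)$ increases on $(1,\infty)$, and $a/b\le\beta/\alpha$. With (3.2) and $\beta'-\alpha'=\alpha'(e^{d'}-1)$, this gives

$$\rho\le\frac{e^{-\delta}\beta-\alpha}{\beta'-\alpha'}\le\min\Big\{1,\ \frac{e^d-e^\delta}{e^{d'}-1}\Big\}.$$

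If $d'<d$, the first bound and strict monotonicity give $\Delta'<\Delta$. If $d'=d$, the second bound is less than $1$. If $d'>d$, then $\eta=d'-d$ lies in $(0,\delta]$, and (3.1) gives

$$\rho\le\frac{e^d-e^\eta}{e^{d+\eta}-1}=\frac{\sinh((d-\eta)/2)}{\sinh((d+\eta)/2)}<\frac{\sinh^2(d/2)}{\sinh^2(d'/2)}\le\frac{s(d)}{s(d')}.\qquad∎$$

### 3.2. Convergence

As in [7], we obtain existence from Brouwer's theorem and treat rays and scales separately.

**Proposition 3.2 (Convergence).** *If $s$ is admissible, then (1.2) has a unique solution $X^*$. It is a nonnegative linear combination of the data, and every sequence generated by Algorithm 1 converges to it.*

*Proof.* *Existence.* Let $\mathcal C$ be the set of nonnegative combinations of the data with trace one. It is compact and convex, and $X\mapsto T_r(X)/\operatorname{tr}T_r(X)$ maps it continuously to itself. Hence $T_r$ preserves the ray of some point of $\mathcal C$. By (2.2), any limit point $X$ of these points as $r\to\infty$ satisfies $F(X)=cX$ for some real $c$. By (2.1), $X^*=e^cX$ is the only zero of $F$ on that ray.

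*Uniqueness.* If $Z$ lies on another ray, averaging Lemma 3.1 for $(X^*,Z)$ over the data gives

$$\Delta_Z(F(Z))<0.\tag{3.3}$$

In particular, $F(Z)\ne0$.

*Boundedness.* Write $X_i=e^{\sigma_i}\hat X_i$ with $\operatorname{tr}\hat X_i=1$. The $\hat X_i$ are nonnegative combinations of $X_1$ and the data, so they stay in a compact subset of $\mathbb S^n_{++}$. Equations (2.1) and (2.2) give

$$(i+1)\sigma_{i+1}=i\sigma_i+\operatorname{tr}V(\hat X_i,Y_j)+o(1).\tag{3.4}$$

Thus $(\sigma_i)$ is bounded, and the iterates lie in a compact set $\mathcal K\subset\mathbb S^n_{++}$.

*Projective convergence.* Put $Z_r=X_{rk+1}$ and

$$W(Z)=d_H(Z,X^*)=\max_{|u|=|v|=1}W_{uv}(Z),\qquad W_{uv}(Z)=\log\frac{u^TZu}{u^TX^*u}-\log\frac{v^TZv}{v^TX^*v}.$$

The derivative of $W_{uv}$ at $Z$ is $\Delta_Z$. Fix $\varepsilon>0$. The triples $(Z,u,v)$ with $Z\in\mathcal K$ and $W_{uv}(Z)=W(Z)\ge\varepsilon$ form a compact set. By (3.3), $\Delta_Z(F(Z))\le-2c$ on this set for some $c>0$.

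Suppose that $r$ is large and $W(Z_{r+1})\ge\varepsilon$. Choose $u,v$ attaining the maximum at $Z_{r+1}$. Since $Z_r=Z_{r+1}-r^{-1}(F(Z_{r+1})+o(1))$,
$$W(Z_r)\ge W_{uv}(Z_r)\ge W(Z_{r+1})+c/r.$$
Hence $W(Z_{r+1})\le\max\{\varepsilon,\ W(Z_r)-c/r\}$ for all large $r$. The harmonic series diverges, so $\limsup W(Z_r)\le\varepsilon$. Since $\varepsilon$ is arbitrary and individual steps tend to zero, $\hat X_i\to\hat X^*:=X^*/\operatorname{tr}X^*$.

*Radial convergence.* Summing (3.4) now gives $\sigma_i\to\operatorname{tr}F(\hat X^*)$. By (2.1), this limit is $\log\operatorname{tr}X^*$. ∎

### 3.3. Sharpness

**Proposition 3.3 (Inadmissible speeds).** *If a speed is not admissible, there are diagonal data for which (1.2) has more than one solution and two sequences generated by Algorithm 1 have no common limit.*

*Proof.* By (2.1), $f(x+c\mathbf 1)=f(x)-c\mathbf 1$. It is therefore enough to construct traps from constraints that bound the differences of the coordinates. We then add the constraint $|\bar x|\le K$ with $K$ large.

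*Case 1: $s(d)\ge s(d')$ for some $0<d<d'$.* Put $D=(d+d')/2$ and $\xi_0=(d'-d)/2$. Take the two data points $\pm(D/2,-D/2)$, and let $\xi=x_1-x_2$. For $|\xi|\le D$,
$$f_1-f_2=\tfrac12\big(s(D-\xi)-s(D+\xi)\big).$$
If $s(d)>s(d')$, the constraints $\xi_0\le\xi\le D$ and $-D\le\xi\le-\xi_0$ give disjoint convex traps.

If no pair gives strict inequality, then $s$ is constant on $[d,d']$. Every diagonal ray with $|\xi|\le\xi_0$ then contains a solution. In this range, late steps change $\xi$ by exactly $\pm s(d)/(i+1)$, with alternating signs. By surjectivity, we can prescribe a late diagonal iterate with $\xi=\xi_0/2$ or with $\xi=-\xi_0/2$. The subsequent values of $\xi$ remain within $\xi_0/4$ of the prescribed value.

*Case 2: $\log(s(d)/\sinh^2(d/2))$ is larger at $d_1$ than at $d_0$, for some $0<d_0<d_1$.* Divide $[d_0,d_1]$ into equal intervals of length $\eta$. On one of them, say $[d,d+\eta]$, this function increases by at least $c\eta$, where $c>0$ is independent of $\eta$. The right side of (3.1) is $\sinh^2(d/2)(1-O(\eta^2))$. We can therefore fix $0<\eta<d$ with

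$$\Gamma:=s(d+\eta)\,\frac{\sinh((d-\eta)/2)}{\sinh((d+\eta)/2)}-s(d)>0.$$

For $1\le l\le m$, let $w^l\in\mathbb R^m$ have $l$th entry $-(d/2+\eta/4)$ and all other entries $d/2-\eta/4$. Take the $2m$ data points $\pm(w^l,-w^l)\in\mathbb R^{2m}$. Put $\xi=\frac1m\sum_{a\le m}(x_a-x_{m+a})$, and impose

$$\eta/2\le\xi\le3d,\qquad x_a-x_b\le\theta\quad\text{for }a\neq b\text{ in the same half}.\tag{3.5}$$

We will choose $\theta\in(0,d/2]$ first and $m\ge2$ afterwards. On (3.5), every Hilbert distance to a data point lies in $[d/2,6d]$. Let $s_->0$ and $s_+$ be the minimum and maximum of $s$ on that interval. Every term (2.3) has modulus at most $s_+$. There are three kinds of face.

(a) *The face $\xi=\eta/2$.* Up to a multiple of $\mathbf 1$, the point $x$ is within $\theta$ of $x^0=\frac\eta4(\mathbf 1,-\mathbf 1)$ in each coordinate. Evaluate (2.3) at $x^0$ for the pair $(a,m+a)$ with $a\ne l$.

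- For $(w^l,-w^l)$, the extremes of $z$ are $\pm(d+\eta)/2$, and $z_a=-z_{m+a}=(d-\eta)/2$.
- For $(-w^l,w^l)$, the extremes are $\pm d/2$, and $z_a=-z_{m+a}=-d/2$.

These two terms sum to $\Gamma$. Each term depends continuously on $z_a$, $z_{m+a}$, $\min z$, and $\max z$. So for small $\theta$, chosen independently of $m$, their sum is at least $\Gamma/2$ on the whole face. The terms with $a=l$ make up a fraction $1/m$ of the average $\nabla\xi\cdot f$. Hence $\nabla\xi\cdot f>0$ for large $m$.

(b) *The face $\xi=3d$.* Here $x_a-x_{m+a}\ge2d$, while $y_a-y_{m+a}<3d/2$ for every data point. Every term of $\nabla\xi\cdot f$ is negative.

(c) *A face $x_a-x_b=\theta$.* All but four data points have $y_a=y_b$. For each of these, (2.3) is at most $-s_-\theta e^{-6d}$. Hence $f_a-f_b<0$ for large $m$.

Thus (3.5) gives a convex trap. Exchanging the two halves preserves the data set and gives a second, disjoint trap. Lemma 2.2 completes the proof. ∎

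**Theorem 3.4 (Hilbert weights).** *For a speed $s$, the following are equivalent.*

1. *Algorithm 1 is well posed.*
2. *Equation (1.2) has exactly one solution for every $n$ and every data set.*
3. *The speed $s$ is strictly increasing and $s(d)/\sinh^2(d/2)$ is nonincreasing.*

*For $s(d)=d^{p-1}$ with $p>1$, these conditions hold if and only if $p\le3$.*

*Proof.* The equivalence follows from Propositions 3.2 and 3.3. The function $d^{p-3}(d/\sinh(d/2))^2$ is decreasing for $p\le3$. For $p>3$, it is positive and tends to zero as $d\downarrow0$, so it is not nonincreasing. ∎

*Remark 3.5.* Every strictly increasing concave speed is admissible, because $s(d)/d$ and $d/\sinh^2(d/2)$ are then both nonincreasing. This includes bounded speeds such as $\tanh d$.

### 3.4. Properties of the limit

**Corollary 3.6 (Properties).** *For admissible $s$, the mean $M_s(Y_1,\dots,Y_k)=X^*$ is continuous, is permutation invariant, and lies in the linear span of the data. For invertible $A$ and positive $c_j$,*

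$$M_s(c_1AY_1A^T,\dots,c_kAY_kA^T)=(c_1\cdots c_k)^{1/k}\,A\,M_s(Y_1,\dots,Y_k)\,A^T.$$

*Proof.* The span property is part of Proposition 3.2. The symmetries follow from uniqueness and the identities
$$V(AXA^T,AYA^T)=AV(X,Y)A^T,\qquad V(cX,c'Y)=c\big(V(X,Y)+\log(c'/c)X\big).$$
Along a convergent sequence of data sets, $\hat X^*$ stays in a compact subset of $\mathbb S^n_{++}$, and $\log\operatorname{tr}X^*=\operatorname{tr}F(\hat X^*)$ stays bounded. Since $V$ is jointly continuous, every limit point solves the limiting mean equation. Uniqueness gives continuity. ∎

## 4. Inductive means with Thompson weights

We turn to Algorithm 2. Fix $p\in[1,\infty)\setminus\{2\}$, put $q=p-2$, and choose $\kappa\in[\frac12,1)$ with $1-\kappa\le|q|/2$.

The construction embeds a prescribed vector field in an order-preserving system, an idea that goes back to Smale's construction for competing species [12]. We then realize that system, up to a drift in scale, with distant data points.

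### 4.1. Building blocks

For $b\in\mathbb R^{m+1}$, let $\mu_b(w)=\max_l(w_l+b_l)$.

**Lemma 4.1 (Approximation by maxima).** *Let $Q\subset\mathbb R^m$ be compact, let $G:Q\to\mathbb R^m$ be continuous, and let $\varepsilon>0$. There are $\lambda>0$ and finite convex combinations $\Phi_1,\dots,\Phi_{m+1}$ of functions $\mu_b$ such that*

$$|\Phi_a(w)-\Phi_{m+1}(w)-\lambda G_a(\zeta)|\le\lambda\varepsilon\qquad(1\le a\le m)$$

*whenever $\zeta=(w_l-w_{m+1})_{l\le m}$ lies in $Q$.*

*Proof.* The differences $\mu_b-\mu_{b'}$ are functions of $\zeta$. For $c\in\mathbb R^m$, the quotient $(\mu_{(-c,h)}-\mu_{(-c,0)})/h$ converges boundedly, as $h\downarrow0$, to the indicator of $\{\zeta_l\le c_l\text{ for all }l\}$. A finite signed measure on $Q$ that annihilates all the differences therefore has zero distribution function, and so vanishes. By the Hahn–Banach and Riesz theorems, the differences span a dense subspace of $C(Q)$.

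Approximate each $G_a$ within $\varepsilon$ by $\sum_{b\in\mathcal B}\nu_a(b)\mu_b$, where $\mathcal B$ is finite and nonempty and $\sum_b\nu_a(b)=0$. Put $\nu_{m+1}=0$ and
$$\Phi_a=\sum_{b\in\mathcal B}\big(|\mathcal B|^{-1}+\lambda\nu_a(b)\big)\mu_b .$$
For small $\lambda>0$, these are convex combinations. ∎

**Lemma 4.2 (A distant data point).** *There are constants $\omega,\kappa',\gamma$, depending only on $q$ and $\kappa$, with $|\omega|\ge1$, $\kappa'>0$, and $\gamma\ge1-\kappa$, such that the following holds. Fix an index $a$ and a function $\mu(x)=\max_{l\ne a}(x_l+b_l)$ on $\mathbb R^n$. Define the data point*

$$y_a=(1-\omega)R,\qquad y_l=-\omega R-b_l\quad(l\ne a).$$

*Then there are numbers $\rho_R>0$ such that, as $R\to\infty$,*

$$\rho_R\,d_T^{\,q}L=\kappa'R(e_a-\omega\mathbf 1)+(\mu(x)-\kappa x_a)e_a-\psi(x)\mathbf 1+O(1/R)\tag{4.1}$$

*uniformly for $x$ in compact sets. Here $\psi$ is continuous, is independent of $R$, and satisfies $\psi(x+t\mathbf 1)=\psi(x)+\gamma t$.*

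*Proof.* For large $R$, we have $\log\beta=(1-\omega)R-x_a$ and $\log\alpha=-\omega R-\mu$. For $l\ne a$, the difference $z_l-\log\alpha$ is bounded. Hence (2.4) gives

$$L=R(e_a-\omega\mathbf 1)+(\mu-x_a)e_a-\mu\mathbf 1+O(Re^{-R}).\tag{4.2}$$

If $q>0$, take $\omega=q\kappa/(1-\kappa)\ge1$. Then $d_T=\omega R+\mu$, so
$$d_T^{\,q}=(\omega R)^q\Big(1+\frac{(1-\kappa)\mu}{\kappa R}+O(R^{-2})\Big).$$
Multiplying by (4.2) gives (4.1) with $\rho_R=\kappa(\omega R)^{-q}$, $\kappa'=\kappa$, $\psi=\kappa(1+q)\mu$, and $\gamma=\kappa(1+q)$.

If $q<0$, take $\omega=1+q/(1-\kappa)\le-1$. Then $d_T=(1-\omega)R-x_a$, so
$$d_T^{\,q}=((1-\omega)R)^q\Big(1+\frac{(1-\kappa)x_a}R+O(R^{-2})\Big).$$
This gives (4.1) with $\rho_R=((1-\omega)R)^{-q}$, $\kappa'=1$, $\psi=\mu+(1-\kappa+q)x_a$, and $\gamma=2-\kappa+q$.

In both cases $\gamma\ge1-\kappa$, since $\kappa\ge\frac12$ and $q\ge-1$. ∎

### 4.2. Realization of prescribed dynamics

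Let $n=2m+2$, and write $x=(u,v)$ with $u,v\in\mathbb R^{m+1}$. Put $w=(u+v)/2$, and define the linear map $\zeta(x)=(w_a-w_{m+1})_{a\le m}$.

**Theorem 4.3 (Prescribed dynamics).** *Let $p\in[1,\infty)\setminus\{2\}$. Let $G$ be a continuous vector field on $\mathbb R^m$ with traps $Q_1,\dots,Q_J$, and let $\varepsilon>0$. There are finitely many diagonal data in $\mathbb S^{2m+2}_{++}$ and a constant $c>0$ such that the following hold for each $\iota\le J$.*

1. *For a nonempty open set of initializations of Algorithm 2, the points $\zeta_r=\zeta(x(X_{rk+1}))$ satisfy, for all large $r$,*
$$\zeta_r\in Q_\iota,\qquad \Big\|\frac rc(\zeta_{r+1}-\zeta_r)-G(\zeta_r)\Big\|_\infty\le\varepsilon .$$
2. *If $Q_\iota$ is convex, then (1.2) has a diagonal solution $x$ with $\zeta(x)\in Q_\iota$.*

*Proof.* Decrease $\varepsilon$ so that the strict inequalities required of the traps $Q_\iota$ hold for every vector within $\varepsilon$ of $G$. Apply Lemma 4.1 on $\bigcup Q_\iota$ with tolerance $\varepsilon/4$. The resulting map $\Phi$ is nonexpansive in the sup norm and commutes with adding multiples of $\mathbf 1$.

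*Step 1: a model field.* Put $\theta=\lambda\varepsilon/4$ and define

$$\Theta(u,v)=\kappa(v,u)+(1-\kappa)(\Phi(v),\Phi(u)),\qquad f^0(x)=\Theta(x)-\kappa x,$$
$$P^0_\iota=\{x:\|u-v\|_\infty\le\theta,\ \zeta(x)\in Q_\iota\}.$$

On a face $u_a-v_a=\theta$, the derivative of $u_a-v_a$ along $f^0$ is at most $-2\kappa\theta+(1-\kappa)\theta<0$. The opposite face is symmetric.

The average of the two halves of $f^0$ is $\frac{1-\kappa}2(\Phi(u)+\Phi(v))$. On $P^0_\iota$, both $u$ and $v$ are within $\theta/2$ of $w$. Hence

$$\Big\|\frac{\zeta(f^0(x))}{(1-\kappa)\lambda}-G(\zeta(x))\Big\|_\infty\le\frac\varepsilon2\quad\text{on }P^0_\iota.\tag{4.3}$$

Thus $f^0$ points strictly inward along every face of $P^0_\iota$. Adding a multiple of $\mathbf 1$ to the field affects neither this property nor (4.3).

*Step 2: weighted data.* The component $\Theta_a$ does not involve $x_a$, and differences of coordinates are bounded on $\bigcup P^0_\iota$. On this set, $\Theta_a$ is therefore a finite convex combination of functions $\max_{l\ne a}(x_l+b_l)$: any unwanted coordinate is removed from a maximum by taking $b_l$ sufficiently negative.

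For each $a$ and each such function, take the data point of Lemma 4.2. Give it weight $\rho_R$ times its coefficient in the convex combination. By (4.1), the weighted sum of the fields $d_T^{\,q}L$ is

$$\Gamma_R\mathbf 1+f^0(x)-\Psi(x)\mathbf 1+O(1/R)$$

on compact subsets of $\bigcup P^0_\iota$. Here $\Gamma_R=\kappa'(1-n\omega)R\ne0$. The function $\Psi$ is continuous and independent of $R$, and $\Psi(x+t\mathbf 1)=\Psi(x)+n\gamma t$.

To cancel the first term, add the data point $-\operatorname{sgn}(\Gamma_R)R^2\mathbf 1$ with weight $|\Gamma_R|R^{-2-2q}$. For this point, $d_T=R^2+O(1)$ and $L=-\operatorname{sgn}(\Gamma_R)R^2\mathbf 1+O(1)$. Its weighted contribution is $-\Gamma_R\mathbf 1+O(1/R)$. The total is now $f^\infty+O(1/R)$, where $f^\infty=f^0-\Psi\mathbf 1$.

*Step 3: the scale.* We have
$$f^\infty(x+t\mathbf 1)=f^\infty(x)-\big(n\gamma-(1-\kappa)\big)t\mathbf 1,\qquad n\gamma>1-\kappa .$$
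For large $K$, each $P_\iota=P^0_\iota\cap\{|\bar x|\le K\}$ is therefore a trap for $f^\infty$. It is convex if $Q_\iota$ is convex.

*Step 4: equal weights.* Fix $K$ and take $R$ large, so that in particular no data point lies in $\bigcup P_\iota$. Approximate the weights by positive rationals, and realize their ratios by repeating data points. A positive multiple of the resulting field $f$ is then as close to $f^\infty$ on $\bigcup P_\iota$ as we wish.

We may thus assume that each $P_\iota$ is a trap for $f$. By (4.3), we may also assume that $\|\zeta(f)/c-G\circ\zeta\|_\infty\le3\varepsilon/4$ on these traps for some $c>0$. Lemma 2.2 gives both conclusions. ∎

**Corollary 4.4 (Thompson weights).** *For $1\le p<\infty$, Algorithm 2 is well posed if and only if $p=2$. For each $p\ne2$ in this range:*

1. *For every $J$, there are $4\times4$ data for which (1.2) has at least $J$ solutions.*
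2. *There are $6\times6$ data for which Algorithm 2 fails to converge from a nonempty open set of initializations.*

*Proof.* The case $p=2$ is the convergence theorem of [7]. For the first assertion, take $m=1$, $G(\zeta)=-\sin\zeta$, and $Q_\iota=[2\pi\iota-1,2\pi\iota+1]$.

For the second, take $m=2$, $\varepsilon=\frac14$, and
$$G(\zeta)=(-\zeta_2,\zeta_1)+(1-|\zeta|^2)\zeta,\qquad Q_1=\{\tfrac14\le|\zeta|^2\le4\}.$$
On this trap, $\|G\|_\infty>\frac13$. If $\zeta_r$ converged, the increments of one coordinate would eventually have a fixed sign and modulus at least $c/(12r)$. This contradicts convergence. ∎

*Remark 4.5.* The multiple solutions in Proposition 3.3 and Corollary 4.4 belong to the mean equation itself. They do not depend on the order of the data, the step schedule, or the truncation at $\frac12$.

## 5. The inductive midrange

The recursion of [13] sets $X_{i+1}=X_i*_{1/(i+1)}Y_{j(i)}$, where $Y_{j(i)}$ is a data point farthest from $X_i$ in the Thompson metric. Our examples lie near the identity, where this recursion is almost linear. In this section, $\|\cdot\|$ is the operator norm.

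**Lemma 5.1 (Linearization).** *Fix symmetric matrices $A_1,\dots,A_k$ and a point $B_1$ of their convex hull. Let $Y_j=I+\varepsilon A_j$, and suppose that $\|X_1-I-\varepsilon B_1\|<\varepsilon^2$. Given a midrange sequence, put $B_{i+1}=(iB_i+A_{j(i)})/(i+1)$. Then, uniformly in $i$ as $\varepsilon\downarrow0$,*

$$X_i=I+\varepsilon B_i+O(\varepsilon^2),\qquad \|A_{j(i)}-B_i\|\ge\max_j\|A_j-B_i\|-O(\varepsilon).$$

*Proof.* For $\lambda$ near $1$ and $t\in[0,1]$, we have $\lambda^t-1-t(\lambda-1)=O(t(\lambda-1)^2)$. Apply this at $\alpha$ and $\beta$. Since $\phi_t$ is affine,
$$\|X*_tY-(1-t)X-tY\|\le Ct\|X-Y\|^2$$
for $X,Y$ near $I$.

Let $E_i=\|X_i-I-\varepsilon B_i\|$. As long as $E_i\le\varepsilon$, this gives $E_{i+1}\le(iE_i+C'\varepsilon^2)/(i+1)$ for a constant $C'\ge1$. For small $\varepsilon$, induction yields $E_i\le C'\varepsilon^2$ for all $i$. Consequently $d_T(X_i,Y_j)=\varepsilon\|A_j-B_i\|+O(\varepsilon^2)$, which gives the second estimate. ∎

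The second example below makes the recursion imitate fictitious play in a rock–paper–scissors game. The cycling mechanism is due to Shapley [11]; see also [6].

**Theorem 5.2 (Midranges).** *The following hold for every rule for breaking ties.*

1. *There are six matrices in $\mathbb S^3_{++}$ such that the midrange sequences started at two of them stay a positive distance apart.*
2. *There are $300$ diagonal matrices in $\mathbb S^{300}_{++}$ for which the midrange sequence fails to converge from a nonempty open set of initializations.*

*Proof.* 1. Let $o_1,o_2,o_3$ be the columns of the orthogonal matrix $O=I-\frac23\mathbf 1\mathbf 1^T$, and put
$$A_a^+=e_ae_a^T-\tfrac5{12}I,\qquad A_a^-=\tfrac5{12}I-o_ao_a^T\qquad(a=1,2,3).$$
A point in the convex hull of the $A_a^+$ has the form $B=D-\frac5{12}I$, where $D$ is nonnegative and diagonal with trace one. If $\tau$ is the smallest diagonal entry of $D$, then $\max_a\|A_a^+-B\|\ge1-\tau$.

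We have $\lambda_{\max}(e_be_b^T+o_ao_a^T)=1+|e_b^To_a|\le\frac53$. The matrix $D-\tau I$ is nonnegative and diagonal with trace $1-3\tau$, so convexity gives
$$\lambda_{\max}(D+o_ao_a^T)\le\tau+\tfrac53(1-3\tau)+3\tau=\tfrac53-\tau.$$
Also $\lambda_{\min}(D+o_ao_a^T)\ge\tau$. Therefore
$$\|B-A_a^-\|=\|D+o_ao_a^T-\tfrac56I\|\le\tfrac56-\tau .$$

The gap is $\frac16$. By Lemma 5.1 and induction, for small $\varepsilon$ the sequence started at $I+\varepsilon A_1^+$ selects only the matrices $I+\varepsilon A_a^+$. Its trace is always $3-\varepsilon/4+O(\varepsilon^2)$. The isometry $B\mapsto-OBO^T$ exchanges the two triples. Hence the sequence started at $I+\varepsilon A_1^-$ always has trace $3+\varepsilon/4+O(\varepsilon^2)$.

2. Index both the coordinates and the data by $(a,l)\in\mathbb Z_3\times\{1,\dots,100\}$, and call $a$ the block. Let $A_{a,l}$ be diagonal, with entry $4$ at $(a,l)$, entry $0$ elsewhere in block $a$, entry $-\frac1{10}$ throughout block $a+1$, and entry $1$ throughout block $a-1$.

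Let $B_1$ be the average of the $A_{0,l}$. The recursion in Lemma 5.1 expresses each $B_i$ as a convex combination $\sum\lambda_{a,l}A_{a,l}$. Put
$$\Lambda_a=\sum_l\lambda_{a,l},\qquad \pi_a=\tfrac1{10}\Lambda_{a-1}-\Lambda_{a+1}.$$
The $(a,l)$ entry of $B_i$ is $4\lambda_{a,l}-\pi_a$. Take $\varepsilon$ so small that the selection error in Lemma 5.1 is at most $0.002$.

*The selection rule.* Suppose that all the $\lambda_{a,l}$ are at most $0.6$, as they are initially. The $(a,l)$ entry of $A_{a,l}-B_i$ is $D_{a,l}=4-4\lambda_{a,l}+\pi_a>0$, and every other entry has modulus at most $3.5$. Also $\max_lD_{a,l}\ge3.96+\pi_a$ and $\max_a\pi_a\ge-0.3$.

The selected index therefore maximizes $D_{a,l}$ to within $0.002$. In particular, its coefficient is at most $0.011$, so all coefficients are still at most $0.6$ after the step. By induction, at every step the selected block $a$ satisfies

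$$\pi_a\ge\max_b\pi_b-0.042.\tag{5.1}$$

*Every block is selected infinitely often.* Suppose that block $a+1$ is not. Then $\Lambda_{a+1}\to0$, so $\pi_a-\pi_{a-1}\ge0.1-o(1)$. By (5.1), block $a-1$ is also selected only finitely often. Hence $\Lambda_a\to1$ and $\pi_{a+1}-\pi_a\to0.1$. Then (5.1) eventually excludes block $a$ as well, which is impossible.

*Cycling.* Let $C_a$ be the condition $2\Lambda_{a+1}\le\Lambda_{a-1}$. It is preserved when block $a$ or block $a-1$ is selected, and $C_0$ holds initially. Suppose that block $a+1$ is selected while $C_a$ holds. Comparing $\pi_{a+1}$ with $\pi_a$ in (5.1) gives
$$\Lambda_{a-1}\le\Lambda_{a+1}+0.142<\Lambda_{a+1}+\tfrac17 .$$
At that moment, therefore,
$$\Lambda_{a+1}\le\tfrac17,\qquad\Lambda_{a-1}\le\tfrac27,\qquad\Lambda_a\ge\tfrac47,$$
and $C_{a+1}$ holds.

The sequence thus passes through $C_0,C_1,C_2,C_0,\dots$ indefinitely. In particular, $\Lambda_1$ is infinitely often at most $\frac17$ and infinitely often at least $\frac47$. The average entry of $B_i$ in block $0$ is $\Lambda_1+0.04\Lambda_0-0.1\Lambda_2$, so its upper and lower limits differ by at least $\frac37-0.14>\frac14$. By Lemma 5.1, for small $\varepsilon$ the sequence $(X_i)$ fails to converge whenever $\|X_1-I-\varepsilon B_1\|<\varepsilon^2$. ∎

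## 6. Conclusions

How far the convergence theorem of [7] extends depends on the distance used to weight the steps. With powers of the Thompson distance, $p=2$ is the only well-posed exponent in $[1,\infty)$, and the midrange recursion also fails. With the Hilbert distance, the theorem extends exactly to the strictly increasing speeds for which $s(d)/\sinh^2(d/2)$ is nonincreasing. In particular, extreme eigenvalues suffice to compute structure-preserving inductive $p$-means for $1<p\le3$.

These characterizations concern all dimensions and all data at once. The examples of Section 3 may require large dimension, and those of Section 4 use widely separated matrices with many repetitions. We have not determined the Hilbert threshold in a fixed dimension, or the well-posed Thompson exponents for data of small diameter.
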